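# A Polynomial Count of Critical Points for Pfaffian Least-Squares Problems, with Applications to Sigmoidal Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sontag proved that the quadratic loss of a tanh network with $K$ hidden units and $r$ parameters has at most $2^{8(NK)^2}$ irreducible critical points, for generic data of size $N\ge 2r+1$. We prove the bound $CN^{3r}\log^C(N/\delta)$ for generic inputs and all but a fraction $\delta$ of the targets, where $C$ depends only on the architecture. The weights are unrestricted, and the exponent $3r$ is correct up to an absolute constant factor. The bound extends to the full-rank critical points of deep networks. We also lower the sample size needed for generic finiteness from $2r+1$ to the optimal value $r$, for all definable architectures.

## 1 Introduction

A network trained by local search can come to rest at any critical point of its loss. It is therefore natural to ask how many such points there are, and how their number changes as data accumulate. The standard test case is the single-hidden layer network

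$$\beta(x,v)=c_0+\sum_{i=1}^K c_i\tanh(A_iv+b_i),\qquad v\in\mathbb R^m,$$

whose parameter $x=(A,b,c)$ has $r=K(m+2)+1$ coordinates. A parameter is *irreducible* if $c_i\ne0$ and $A_i\neq0$ for $i\geq 1$, and $(A_i,b_i)\ne\pm(A_k,b_k)$ for $i\ne k$. Given inputs $u=(u_1,\dots,u_N)$ and targets $y=(y_1,\dots,y_N)$, we count the irreducible critical points of

$$E^{(u,y)}(x)=\frac12\sum_{j=1}^N\big(\beta(x,u_j)-y_j\big)^2 .$$

Sontag [15] showed that for $N\ge 2r+1$ and generic data there are at most $2^{8(NK)^2}$ of them. The square in the exponent comes from Khovanskii's theorem [11], applied to $NK$ exponentials. The same factor is present in recent forms of that theorem [12] and in the bounds of [6] on the topology of loss surfaces. In VC-dimension estimates it does not grow with $N$, because there one may examine boundedly many samples at a time [10]. Here every sample enters every equation. Other work treats the Morse property for random regression targets [2], critical points of generalized linear models in high dimension [13], and algebraic models with few samples [14]. We know of no earlier bound for the present problem that is polynomial in $N$.

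Our main result (Corollary 6.2) has two parts. First, generic finiteness holds as soon as $N\ge r$, and it fails for $N<r$. Second, for generic inputs and all but a fraction $\delta$ of the targets in $[-1,1]^N$, the number of critical points is at most

$$C\,N^{3r}\log^C(N/\delta),\qquad C=C(K,m).$$

The same holds inside any subcube of side $\sigma$, with $\sigma\delta$ in place of $\delta$. Since the dependence is logarithmic, an exponentially small random perturbation of *arbitrary* targets leaves polynomially many critical points, except with exponentially small probability. Conversely, there are data with on the order of $N^{Km}$ local minima throughout a cube of targets of fixed side (Theorem 4), and $Km\ge r/4$.

The polynomial bound has two limitations. Its exceptional set has small measure, whereas that of [15] has measure zero. We do not know whether a polynomial bound holds for all generic data. Also, we do not compute $C$, so the gain concerns growth in $N$ for a fixed architecture.

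The proof writes the critical point equations as a sum of bounded maps, each involving at most $r+1$ samples, and compares this sum with maps of low complexity. Bounding most fibers of a map through polynomial approximation is an idea of Yomdin [18]. Our approximations adapt those of Binyamini, Novikov and Zak [3]. Randomness has been used to avoid Khovanskii's factor for fewnomials [5, 7]. There the coefficients of the equations are independent, while here only the targets vary.

Section 2 fixes terminology, and Section 3 determines the minimal sample size. Section 4 counts the solutions of an equation given by a long sum, and Section 5 applies this count to least squares. Section 6 specializes to tanh networks, and Section 7 gives the lower bound. Background facts are collected in two appendices.

## 2 Architectures and Critical Parameters

We follow the terminology of [15]. An *architecture* consists of analytic manifolds $\mathbb X$ and $\mathbb U$, of dimensions $r$ and $m$, and an analytic function $\beta:\mathbb X\times\mathbb U\to\mathbb R$. We always assume that $\mathbb U$ is connected. The architecture is *definable* if these objects are definable in the real field with the exponential and the restricted analytic functions. *Generic* means outside an analytically thin set (Appendix A). Logarithms are to base 2.

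For $u\in\mathbb U^N$ put $f_j(x)=\beta(x,u_j)$ and $f_u=(f_1,\dots,f_N)$. A parameter is *critical* for $(u,y)$ if it is a critical point of $E^{(u,y)}=\frac12\|f_u-y\|^2$. Equivalently, $f_u(x)-y$ is orthogonal to the image of $Df_u(x)$. A *class* is the set of all parameters computing one function $\beta(x,\cdot)$. A class is *critical* if it contains a critical parameter.

Let $\operatorname{rk}(x)$ be the dimension of the span of the covectors $d_x\beta(x,v)$, $v\in\mathbb U$. It is lower semicontinuous in $x$. We call $x$ *deficient* for $u$ if $\operatorname{rank}Df_u(x)<\operatorname{rk}(x)$, and *of full rank* if $\operatorname{rank}Df_u(x)=r$.

A *Pfaffian chain* on $\mathbb R^n$ is a list of analytic functions $q_1,\dots,q_s$ such that each first partial derivative of $q_i$ is a polynomial in the coordinates and $q_1,\dots,q_i$. A *Pfaffian function* is a polynomial in the coordinates and the members of a chain.

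**Definition 2.1** An architecture is *Pfaffian* if $\mathbb X\subseteq\mathbb R^r$ and $\mathbb U\subseteq\mathbb R^m$ are open and $\beta$ is the restriction of a Pfaffian function on $\mathbb R^{r+m}$. It is *bounded* if $\beta$ is bounded. It is *conic* if, for each $x\in\mathbb X$, the function $\beta(x,\cdot)$ is a linear combination of the functions $\partial\beta/\partial x_k(x,\cdot)$. □

**Remark 2.2** Feedforward networks of any depth with activation tanh or arctan are Pfaffian. They are conic if the output node is affine with free coefficients, and bounded if it applies the activation. □

## 3 The Minimal Sample Size

The number $2r+1$ enters [15] because the inputs are required to distinguish all pairs of functions. It is enough that they detect infinitesimal changes of the function at critical parameters.

**Lemma 3.1** The set $Z$ of triples $(x,u,y)$ with $x$ critical and deficient is σ-analytic, and $\dim Z\le r+Nm$.

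*Proof.* For $S\subseteq\{1,\dots,N\}$ of size $k$, let $Z_S$ be the part of $Z$ where the covectors $df_j(x)$, $j\in S$, form a basis for the span of all the $df_j(x)$. These sets cover $Z$. Each is the intersection of a semianalytic set with the open set $\{\operatorname{rk}(x)>k\}$, so it is σ-analytic.

Fix $x$ and $(u_j)_{j\in S}$ arising from a point of $Z_S$. Since $\operatorname{rk}(x)>k$, there is a tangent vector $\xi$ annihilated by the $k$ basis covectors for which $v\mapsto d_x\beta(x,v)\xi$ is not identically zero. The zero set of this analytic function has dimension at most $m-1$, and it contains every $u_j$ with $j\notin S$. Once $x$ and $u$ are given, $y$ lies in an affine space of dimension $N-k$. By Fact A.1,

$$\dim Z_S\le r+km+(N-k)(m-1)+(N-k)=r+Nm.\qquad\blacksquare$$

**Theorem 1** *Let $N\ge r$. For generic $u$, and then for generic $y$, there are countably many critical classes, and if $N>r$ no critical parameter is deficient. If the architecture is definable, these conclusions hold outside a finitely analytically thin set $F\subseteq\mathbb U^N\times\mathbb R^N$, and the number of critical classes is finite and uniformly bounded outside $F$.*

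*Proof.* The data space has dimension $Nm+N$. By Lemma 3.1 and Fact A.1, outside a thin set $F_0$ of data the deficient critical parameters form a set of dimension at most $r-N$. This set is countable, and it is empty if $N>r$. For generic $u$, the slice of $F_0$ over $u$ is thin. Fix such a $u$, and take $y$ outside this slice and outside the exceptional set of Fact A.2 for $f_u$.

The critical set is a countable union of connected analytic submanifolds $Y$. It suffices to show that each $Y$ lies in one class, and we may assume $\dim Y>0$. The set $f_u(Y)$ is connected and countable, so $f_u$ is constant on $Y$. At a nondeficient point $x\in Y$, the covectors $df_j(x)$ span all the $d_x\beta(x,v)$, so the latter vanish on $T_xY$. Such points are dense in $Y$. Hence every $\beta(\cdot,v)$ is constant on $Y$.

In the definable case, choose a definable set of representatives for the classes. The representatives of the critical classes form a definable family of sets indexed by $(u,y)$. Its countable members are finite and of bounded size. The data for which the set is infinite, or for which $N>r$ and a deficient critical parameter exists, form a definable set $F$. By Fubini's theorem $F$ is null, and so it is finitely analytically thin (Fact A.3). ■

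**Remark 3.2** The condition $N\ge r$ is necessary whenever $\operatorname{rk}(x_0)=r$ for some $x_0$. Choose $v_1,\dots,v_r$ with independent covectors $d_x\beta(x_0,v_i)$. The outputs at these inputs are local coordinates, so distinct parameters near $x_0$ lie in distinct classes. Let $N<r$ and $u^0=(v_1,\dots,v_N)$. For all $(u,y)$ near $(u^0,f_{u^0}(x_0))$, the solutions of $f_u(x)=y$ near $x_0$ form a nonempty manifold of dimension $r-N$. All of them are critical. □

## 4 Fibers of Long Sums

This section uses the classes $\Omega_{\mathcal F,D}$ of sets of *format* $\mathcal F$ and *degree* $D$ described in Appendix B. Within each statement and its proof, *tame of degree $d$* means of degree at most $d$ and of format bounded in terms of $\mathcal F$ alone. Ambient dimensions are at most the format. Complexity estimates given without comment are instances of Fact B.1.

The next lemma is modeled on [3, Lemma 13]. From there we take the use of the steepest function as a coordinate, the derivative estimate, and the dyadic subdivision. That lemma depends polynomially on the number of functions, with an unspecified exponent. We obtain an explicit exponent by never forming a common decomposition for all the functions.

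**Lemma 4.1** Let $g_1,\dots,g_L:\mathbb R^n\to[-1,1]$ belong to $\Omega_{\mathcal F,D}$, and let $p\geq1$ be an integer. There are at most $L^{2n}\operatorname{poly}(D,p)$ *models*, each consisting of a map $\tau:\mathbb R^n\to\mathbb R^n$, tame of degree $\operatorname{poly}(D,p)$, and polynomials $P_1,\dots,P_L$ of degree $O(p)$, with the following property. For almost every $x$, some model satisfies

$$|g_l(x)-P_l(\tau(x))|\le 2^{-p}\qquad\text{for all } l .$$

The implied polynomials and constants depend only on $\mathcal F$.

*Proof.* We use induction on $n$. For $n=0$ the functions are constants. Let $n\geq1$, write $x=(x',\xi)$ with $\xi\in\mathbb R$, and put $k=p+1$.

*Step 1: choice of a coordinate.* Let $g_0(x)=\xi/(1+|\xi|)$. For each $a\in\{0,\dots,L\}$ separately, take a cell decomposition compatible with the domain and the sign of $\partial_\xi g_a$. Let $\Gamma$ be an open cell on which $\partial_\xi g_a\ne0$. Then $\chi(x)=(x',g_a(x))$ maps $\Gamma$ diffeomorphically onto an open subset of $\mathbb R^{n-1}\times[-1,1]$. For this pair $(a,\Gamma)$ and $1\le l\le L$, define $h_l(x',t)$ to be $g_l\circ\chi^{-1}$ on $\chi(\Gamma)$ and $0$ elsewhere.

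For almost every $x$, all the $g_l$ are $C^1$ near $x$, and $x$ lies in an open cell of each decomposition. Choose $a$ maximizing $|\partial_\xi g_a(x)|$; the maximum is positive because of $g_0$. Let $\Gamma$ be the corresponding cell containing $x$. At $(x',t)=\chi(x)$ we then have $h_l=g_l(x)$ and $|\partial_th_l|\le1$ for every $l$.

*Step 2: choice of an origin.* For each $(a,\Gamma)$ and each $l$ separately, take a cell decomposition $\mathcal D_l$ compatible with $\chi(\Gamma)$, with $\{|\partial_th_l|\le1\}$, and with the domains and signs of $\partial_t^kh_l$ and $\partial_t^{k+1}h_l$. It has $\operatorname{poly}(D,p)$ cells, tame of degree $\operatorname{poly}(D,p)$.

After discarding a null set of $x$, the point $(x',t)$ lies in an open cell of each $\mathcal D_l$. Let $I\subseteq[-1,1]$ be the intersection of the fibers of these cells over $x'$. On the interval $I$, each $h=h_l(x',\cdot)$ is 1-Lipschitz and $|h^{(k)}|$ is monotone. Consequently

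$$|h^{(k)}(\theta)|\le(2k/\lambda)^k\qquad\text{whenever }[\theta-\lambda,\theta+\lambda]\subset I. \tag{1}$$

Indeed, $|h^{(k)}|\ge|h^{(k)}(\theta)|$ on one half of that interval, while the $k$th difference of $h$ with step $\lambda/k$ has modulus at most $2^k$.

The endpoint of $I$ nearest to $t$ is $\zeta(x')$, where $\zeta$ is the lower or upper boundary function of a cell of some $\mathcal D_l$. Extend $\zeta$ by zero. We treat a left endpoint, the other case being symmetric. Put

$$s=s(x)=g_a(x)-\zeta(x').$$

Then $0<s\le1$ and $(\zeta,\zeta+2s)\subseteq I$.

*Step 3: interpolation.* Partition $(0,1]$ into $(0,2^{-k}]$ and the intervals obtained by cutting each $(2^{-i},2^{1-i}]$, $1\le i\le k$, into 16 equal parts. Let $J$ be the piece containing $s$.

Suppose first that $J\ne(0,2^{-k}]$. Every point of $\zeta+\bar J$ is at distance at least $15|J|$ from the ends of $I$, so (1) applies with $\lambda=12|J|$. Take $k$ equally spaced nodes $s_i$ in $\bar J$, including its endpoints, with Lagrange polynomials $\ell_i$. Set $\gamma_{li}(x')=h_l(x',\zeta(x')+s_i)$. The interpolation error is at most $(k/6)^k/k!\le(e/6)^k$. Together with the standard bound for equally spaced nodes, this gives

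$$\Big|g_l(x)-\sum_i\gamma_{li}(x')\ell_i(s)\Big|\le2^{-k},\qquad\sum_i|\ell_i(s)|\le2^k. \tag{2}$$

If $J=(0,2^{-k}]$, use a single term, with $\ell_1=1$ and $\gamma_{l1}(x')$ the right-hand limit of $h_l(x',\cdot)$ at $\zeta(x')$. This limit exists for every $x'$ by o-minimality, and (2) follows from the Lipschitz bound.

*Step 4: induction.* There are $L^2\operatorname{poly}(D,p)$ possibilities for $a$, $\Gamma$, $\zeta$, the side, and $J$. For each of them, the $\gamma_{li}$ are at most $Lk$ functions $\mathbb R^{n-1}\to[-1,1]$, tame of degree $\operatorname{poly}(D,p)$. Apply the inductive hypothesis to these functions with $2k$ in place of $p$. For each resulting model $(\tau',P'_{li})$, put

$$\tau(x)=(\tau'(x'),s(x)),\qquad P_l(\tau',s)=\sum_iP'_{li}(\tau')\,\ell_i(s).$$

By (2), for almost every $x$ one of these models has error at most $2^{-k}+2^k2^{-2k}=2^{-p}$. Their number is at most $L^2(Lk)^{2n-2}\operatorname{poly}(D,p)$. ■

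**Theorem 2** *For every $\mathcal F$ and $D$ there is a constant $C$ with the following property. Let $G_1,\dots,G_L:\mathbb R^n\to[-1,1]^n$ belong to $\Omega_{\mathcal F,D}$, and let $\nu(z)$ be the number of solutions of $G_1(x)+\dots+G_L(x)=z$. Then, for $0<\varepsilon\le1/2$,*

$$\int_{\mathbb R^n}\Big(\nu(z)-CL^{2n}\log^C(L/\varepsilon)\Big)_+dz\le\varepsilon .$$

*Proof.* In this proof the implied polynomials depend on $\mathcal F$ and $D$. Put $\Phi=\sum G_l$ and $\eta=2^{-p}$, with $p$ to be chosen. Lemma 4.1, applied to the $nL$ components of the $G_l$, gives $Q\le L^{2n}\operatorname{poly}(p)$ models.

Fix one model, and write $\tilde G_l=P_l\circ\tau$ for its approximation to $G_l$, where $P_l$ is now a polynomial map. Let $X$ be the set of points having a neighborhood on which, for all $l$, the maps $G_l$ and $\tilde G_l$ are $C^1$ and $\|G_l-\tilde G_l\|_\infty\le\eta$. The set $X$ is open and tame of degree $\operatorname{poly}(L,p)$. Put

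$$\tilde\Phi=\sum_l\tilde G_l=\Big(\sum_lP_l\Big)\circ\tau .$$

Adding polynomials does not raise their degree. Thus $\tilde\Phi$ is tame of degree $\operatorname{poly}(p)$, *independently of $L$*, and each of its fibers has at most $B=\operatorname{poly}(p)$ isolated points.

We first compare Jacobians. Replace the rows of $D\Phi$ by those of $D\tilde\Phi$ one at a time, and expand every row as a sum over $l$. This writes $\det D\Phi-\det D\tilde\Phi$ as a sum of $nL^n$ determinants $\det DH$. In each map $H$, one component is a component of some $G_l-\tilde G_l$, and each of the others is a component of some $G_{l'}$ or $\tilde G_{l'}$. So $H$ is tame of degree $\operatorname{poly}(p)$, and $H(X)$ lies in a box of volume $2\eta\cdot4^{n-1}$. A point with $\det DH\neq0$ is isolated in its fiber, so each fiber has at most $\operatorname{poly}(p)$ such points. The area formula gives

$$\int_X|\det D\Phi-\det D\tilde\Phi|\le\operatorname{poly}(L,p)\,\eta. \tag{3}$$

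Next take a cell decomposition of $\mathbb R^n\times\mathbb R^n$ compatible with

$$\{(\tilde\Phi(x),x): x\in X,\ \det D\tilde\Phi(x)\ne0\}.$$

This set has at most $B$ points over each point of the first factor. Its cells are therefore graphs of continuous maps $\psi_i:V_i\to X$, with disjoint images and $\tilde\Phi\circ\psi_i=\mathrm{id}$. There are $\operatorname{poly}(L,p)$ of them, and each $V_i\subseteq[-2L,2L]^n$ is tame of degree $\operatorname{poly}(L,p)$. Moreover,

$$\sum_i\mathbf 1_{V_i}\le B,\qquad\sum_i\operatorname{vol}V_i=\int_X|\det D\tilde\Phi|. \tag{4}$$

Let $V_i^-$ be the set of $z$ for which the cube $\{w:\|w-z\|_\infty\le L\eta\}$ lies in $V_i$. For such $z$, the continuous map $w\mapsto z-(\Phi-\tilde\Phi)(\psi_i(w))$ sends this cube into itself. By Brouwer's theorem it has a fixed point $w$, and then $\Phi(\psi_i(w))=z$. Hence the number $\nu_X(z)$ of solutions of $\Phi(x)=z$ in $X$ is at least $\sum_i\mathbf 1_{V_i^-}(z)$. Using the area formula, (3) and (4), we get

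$$\int(\nu_X-B)_+\le\int\Big(\nu_X-\sum_i\mathbf 1_{V_i^-}\Big)\le\operatorname{poly}(L,p)\,\eta+\sum_i\operatorname{vol}(V_i\setminus V_i^-).$$

The set $V_i\setminus V_i^-$ lies within $L\eta$ of $\partial V_i$, which is closed, null, and tame of degree $\operatorname{poly}(L,p)$. By Lemma B.3, the right side is at most $\operatorname{poly}(L,p)\,\eta$.

Finally, the complement of the union of the $Q$ sets $X$ is a null set in an o-minimal structure. It has dimension less than $n$, so its image under $\Phi$ is null. Therefore $\nu\le\sum_X\nu_X$ almost everywhere, and

$$\int(\nu-QB)_+\le\operatorname{poly}(L,p)\,2^{-p}.$$

Taking $p=\lceil C'\log(L/\varepsilon)\rceil$ with $C'$ large completes the proof. ■

## 5 Counting Critical Parameters

Let $\mu(u,y)$ be the number of critical parameters of full rank. The next result needs no genericity of the inputs.

**Theorem 3** *For each Pfaffian architecture which is conic or bounded, there is a constant $C$ with the following property. Let $N\ge r$, $u\in\mathbb U^N$, $0<\sigma\le1$ and $0<\delta\le1/2$. Let $y_1,\dots,y_N$ be independent random variables in $[-1,1]$ with densities at most $1/\sigma$. Then*

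$$\mathbb E\,\big(\mu(u,y)-M\big)_+\le\delta,\qquad\text{where }M=\Big\lceil CN^{3r}\log^C\frac N{\sigma\delta}\Big\rceil .$$

*In particular, $\Pr[\mu>M]\le\delta$ and $\mathbb E\mu\le M+\delta$.*

*Proof.* At every critical parameter, $|f_j|\le R$ and $|f_j-y_j|\le R$ for all $j$, where $R$ is as follows. In the bounded case take $R=1+\sup|\beta|$. In the conic case $f_u(x)$ lies in the image of $Df_u(x)$, so it is orthogonal to $f_u(x)-y$. Then $\|f_u\|^2+\|f_u-y\|^2=\|y\|^2$, and we take $R=\sqrt N$.

For $S\subseteq\{1,\dots,N\}$ of size $r$, let $\Delta_S$ be the determinant of the gradients $\nabla f_k$, $k\in S$. Where $\Delta_S\ne0$, write $\nabla f_j=\sum_{k\in S}\alpha_{jk}\nabla f_k$. There the equation $\nabla E^{(u,y)}=0$ is equivalent to

$$y_S=(f_k)_{k\in S}+\sum_{j\notin S}(f_j-y_j)\,(\alpha_{jk})_{k\in S}. \tag{5}$$

The right side does not involve $y_S$. It has $L=N-r+1$ terms, each depending on at most $r+1$ samples.

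Fix $T>0$. From each of these terms define a map $G_l:\mathbb R^r\to[-1,1]^r$ as follows. It equals the term divided by $R$ at those $x\in[-T,T]^r$ where $\Delta_S\ne0$ and the quotient lies in $[-1,1]^r$. It is zero elsewhere. By Cramer's rule and Fact B.1, these maps belong to a class $\Omega_{\mathcal F,D}$ that depends only on the architecture, and not on $N$, $u$, $y$ or $T$. Let $\nu_S(y)$ be the number of solutions of $\sum_l G_l(x)=y_S/R$.

Given a full-rank critical parameter $x\in[-T,T]^r$, choose $S$ to maximize $|\Delta_S(x)|$. Cramer's rule gives $|\alpha_{jk}(x)|\le1$. No term of (5) is then truncated at $x$, so $x$ is counted by $\nu_S$. The number $\mu_T$ of such parameters is thus at most $\sum_S\nu_S$.

Condition on the $y_j$ with $j\notin S$. The maps $G_l$ are then fixed, and $y_S/R$ has density at most $(R/\sigma)^r$. Theorem 2, with $\varepsilon=\delta\,(\sigma/(NR))^r$, gives

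$$\mathbb E(\nu_S-M_0)_+\le\delta N^{-r},\qquad M_0=CN^{2r}\log^C\frac N{\sigma\delta}.$$

There are at most $N^r$ sets $S$, so $\mathbb E(\mu_T-N^rM_0)_+\le\delta$. Let $T\to\infty$ and use monotone convergence. ■

## 6 The Single-Hidden Layer Case

Now let $\beta$ be the network of Section 1, with $\mathbb U=\mathbb R^m$ and $\mathbb X$ the open set of irreducible parameters. This architecture is definable, Pfaffian and conic. The following fact is due to Fukumizu [8]; we include a proof.

**Lemma 6.1** For every $x\in\mathbb X$, $\operatorname{rk}(x)=r$.

*Proof.* Put $t_i(v)=A_iv+b_i$. Since $c_i\neq0$ for $i\ge1$, a nontrivial linear relation among the partial derivatives of $\beta$ takes the form

$$\gamma_0+\sum_i\big(\gamma_i\tanh t_i+\lambda_i\tanh' t_i\big)=0,$$

with real constants $\gamma_i$ and real affine functions $\lambda_i$, not all zero. Call $i\geq1$ active if $(\gamma_i,\lambda_i)\ne0$. Some index must be active. Restrict to a generic real line. On it the $t_i$ are nonconstant and distinct up to sign, and the nonzero $\lambda_i$ remain nonzero. After changes of sign, all the $t_i$ have positive slope.

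Take an active $i$ of largest slope, and continue analytically to the complex point where $t_i=\pi\sqrt{-1}/2$. There every other active $t_k$ either has imaginary part in $(0,\pi/2)$ or has nonzero real part, so only the $i$th term can have a pole. A nonzero real affine function has no nonreal zero. Thus the double pole forces $\lambda_i=0$, and the simple pole then forces $\gamma_i=0$. This is a contradiction. ■

### 6.1 The Estimates for tanh

Let $\operatorname{crit}(u,y)$ be the number of all critical parameters in $\mathbb X$. Multiplying $y$ by a nonzero scalar only rescales the output weights of these parameters, so there is no loss in taking $y\in[-1,1]^N$.

**Corollary 6.2** There is a constant $C=C(K,m)$ such that the following hold for every $N\ge r$.

1. Outside a finitely analytically thin set of data, $\operatorname{crit}(u,y)\le2^{3(NK)^2}$.
2. For $u$ outside a finitely analytically thin set, and for all $\sigma$, $\delta$ and random targets $y$ as in Theorem 3,

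$$\Pr\Big[\operatorname{crit}(u,y)>CN^{3r}\log^C\frac N{\sigma\delta}\Big]\le\delta,\qquad \mathbb E\operatorname{crit}(u,y)\le CN^{3r}\log^C\frac N\sigma .$$

If $N<r$, then $\operatorname{crit}$ is infinite on a nonempty open set of data.

*Proof.* By [16], two irreducible parameters in one class differ by permutations and sign changes of the units. Classes are therefore finite, and so is $\operatorname{crit}(u,y)$ outside the set $F$ of Theorem 1.

The $s=NK$ functions $\tanh(A_iu_j+b_i)$ form a chain whose defining polynomials are quadratic. After cancelling the factors $c_i$, the critical point equations have degree at most 4 in $x$ and this chain. For data outside $F$, each critical parameter is an isolated solution. Since $4\le r\le s$, Fact B.2 gives

$$\operatorname{crit}(u,y)\le2^{s(s-1)/2}(90s)^s\le2^{3s^2}.$$

This last step is Khovanskii's estimate, used as in [15]. What is new in part 1 is the range of $N$.

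The inputs $u$ over which the slice of $F$ is not null form a definable null set, which is finitely analytically thin. For any other $u$, and $N>r$, Theorem 1 and Lemma 6.1 give $\operatorname{crit}(u,y)=\mu(u,y)$ for almost every $y$. Part 2 then follows from Theorem 3. For $N=r$ it follows from part 1 after enlarging $C$. The final assertion is Remark 3.2. ■

**Remark 6.3** Solving for $\delta$ shows that, for generic inputs and fixed $a>0$, the fraction of targets with more than $2^{aN}$ critical points is doubly exponentially small in $N$. Taking $\delta=N^{-2}$ and applying the Borel–Cantelli lemma gives a statement with a null exceptional set. Suppose that an infinite sequence of inputs and targets is drawn independently, the inputs with densities and the targets as in Theorem 3 with $\sigma$ fixed. Then, almost surely, the loss on the first $N$ samples has $O(N^{3r}\log^CN)$ critical points as $N\to\infty$. □

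## 7 Data with Many Local Minima

Auer, Herbster and Warmuth [1] produced many local minima for a single neuron by combining one-dimensional examples. We use a product construction in the same spirit. It allows several units, free output weights, and perturbations of the targets whose size does not decrease with $N$.

**Theorem 4** *For all $K$ and $m$ there are $\kappa,\sigma_0>0$ with the following property. For every large $N$ there are a nonempty open set of input sequences and a cube of side $\sigma_0$ in $[-1,1]^N$ such that, for all these inputs and targets, $E^{(u,y)}$ has local minima in at least $\kappa N^{Km}$ classes of irreducible parameters.*

*Proof.* We use positive integers $q,\Lambda$ and a number $\sigma\in(0,1]$, to be fixed in terms of $K$ and $m$. Put $\omega=\sigma+\Lambda^{-1/2}+e^{-q}$ and $h=(2q+1)n$, with $n$ large. Constants in $O(\cdot)$ depend only on $K$ and $m$, and $o(1)$ refers to $n\to\infty$.

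*The data.* Let $\mathbf e_0=0$, and let $\mathbf e_1,\dots,\mathbf e_{m-1}$ be the standard basis of $\mathbb R^{m-1}$. For $1\le i\le K$, *block $i$* consists of the integers in $((3i-2)h,(3i-1)h]$. Divide it into $n$ *windows* of $2q+1$ consecutive integers. There are two kinds of samples.

- For each $j$ in a window of block $i$ with center $t$, and each $0\le l<m$, take the input $(j,\mathbf e_l)$ with target $2i-1-K+\tanh(j-t)$.
- For $0\le i\le K$, take between $\Lambda h$ and $2\Lambda h$ copies of the *anchor* $(3ih,\mathbf e_0)$, with target $2i-K$.

Every large $N$ can be realized in this way. Let $y$ be any vector within $\sigma$ of these targets in the maximum norm.

When the first entry $a_i$ of $A_i$ is positive, write the argument of unit $i$ at $(j,\mathbf e_l)$ as $a_i(j-t_{il})$. Then $w=(a_i,t_{il})$ is a system of coordinates for the hidden weights. For each pair $(i,l)$, choose a window center $t^*_{il}$ in block $i$. There are $n^{Km}$ such choices. Call the sample at $(j,\mathbf e_l)$ *selected* if $|j-t^*_{il}|\le q$ for some $i$.

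Put $w^*=(1,t^*_{il})$, $c^*=(0,1,\dots,1)$ and $W=\{w:\|w-w^*\|_\infty\le1/2\}$. For $w\in W$ and integers $j$,

$$\big|\tanh\big(a_i(j-t_{il})\big)-\operatorname{sgn}(j-t^*_{il})\big|=O\big(e^{-|j-t^*_{il}|}\big). \tag{6}$$

*The output weights.* By (6), the linear map taking $c$ to the outputs at the $K+1$ anchors converges, uniformly on $W$, to a fixed isomorphism. This isomorphism sends $c^*$ to $(2i-K)_i$. Hence $E(\cdot,w)$ has a unique minimizer $c(w)$, continuous in $w$. We have

$$E(c(w),w)\le E(c^*,w)=O(h)+O(\Lambda h)(\sigma+o(1))^2.$$

Each anchor occurs at least $\Lambda h$ times, so $\|c(w)-c^*\|=O(\omega)+o(1)$. In particular, $c_i(w)\ge1/2$ for $i\ge1$ when $\omega$ is small and $n$ is large.

*The boundary of $W$.* Let $w\in\partial W$, $c=c(w)$, and $d=f_u(c,w)-f_u(c,w^*)$. Then

$$E(c,w)-E(c,w^*)=\tfrac12\|d\|^2+\langle d,\ f_u(c,w^*)-y\rangle. \tag{7}$$

By (6), the $\ell^1$ norm of $d$ is $O(1)$ on the selected samples and $O(e^{-q})+o(1)$ on the others. The entries of $f_u(c,w^*)-y$ are $O(\omega)+o(1)$ on the selected samples and $O(1)$ on the others. So the inner product in (7) is $O(\omega)+o(1)$.

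Some pair $(a_i,t_{il}-t^*_{il})$ lies on the boundary of $[\frac12,\frac32]\times[-\frac12,\frac12]$. The values of unit $i$ at $(t^*_{il},\mathbf e_l)$ and $(t^*_{il}+1,\mathbf e_l)$ determine this pair. By compactness, they differ from their values at $w^*$ by at least an absolute constant in norm. The other units change by $o(1)$ at these two inputs. Thus $\|d\|\ge\gamma$ for an absolute constant $\gamma>0$.

Fix $q$, $\Lambda$ and $\sigma$ with $\omega$ so small that (7) is at least $\gamma^2/4$ for all large $n$. The function $\Psi(w)=\min_cE(c,w)$ then exceeds $\Psi(w^*)$ everywhere on $\partial W$. By continuity and compactness, this inequality and the positivity of $c_1(w),\dots,c_K(w)$ persist on a neighborhood of the input sequence, for all the $y$ and $W$ under consideration.

Therefore $\Psi$ attains its minimum in the interior of $W$, which gives an irreducible local minimum of $E$. The $n^{Km}$ boxes $W$ are disjoint, and on them $a_i>0$ and $t_{10}<\dots<t_{K0}$. By [16], the resulting minima lie in distinct classes. Since $N/n$ is bounded, it remains only to divide the targets by $K+1$. ■

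So the exponent $3r$ in Corollary 6.2 cannot be replaced by a number smaller than $Km$.

## A Background on Analytic and Definable Sets

As in [15], a subset of an analytic manifold is *σ-analytic* if it is a countable union of connected embedded analytic submanifolds. Its dimension is the largest of their dimensions. It is *(analytically) thin* if they all have positive codimension, and *finitely analytically thin* if finitely many such submanifolds suffice. Semianalytic sets are σ-analytic, and so are relatively open subsets of σ-analytic sets. A null σ-analytic set is thin.

**Fact A.1** Let $\pi:M\to M'$ be analytic and let $Z\subseteq M$ be σ-analytic. Then $\pi(Z)$ is σ-analytic, and

$$\dim\pi(Z)\le\dim Z\le\dim\pi(Z)+\max_z\dim\big(Z\cap\pi^{-1}(z)\big).$$

For generic $z\in M'$, the fiber $Z\cap\pi^{-1}(z)$ has dimension at most $\dim Z-\dim M'$, and it is empty if this number is negative. □

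The first assertion is [15, Proposition A.2]. For the second, apply Sard's theorem to each submanifold making up $Z$. Its critical values form a null σ-analytic set.

**Fact A.2** ([15, Proposition 4.2]) Let $f:\mathbb X\to\mathbb R^N$ be analytic. For generic $y$, the image under $f$ of the critical set of $\|f-y\|^2$ is countable. □

**Fact A.3** ([17]; [15, Appendix B]) A definable equivalence relation has a definable set of representatives. The countable members of a definable family of sets are finite and of bounded size. A definable null set is finitely analytically thin. □

## B Background on Sharp O-Minimality

**Fact B.1** ([4]; [3, Sections 2 and 3]) The restricted sub-Pfaffian sets form an o-minimal structure. It is the union of classes $\Omega_{\mathcal F,D}$, increasing in both indices, with the properties below. Maps are identified with their graphs, and implied constants and polynomials depend only on $\mathcal F$.

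1. The zero set of a real polynomial of degree $D$ in $n$ variables belongs to $\Omega_{n,D}$.
2. The restriction of a Pfaffian function on $\mathbb R^n$ to a cube has format and degree bounded in terms of $n$, the length of the chain, and the degrees of the polynomials involved. The bounds do not depend on the coefficients or on the cube.
3. A set defined by a fixed first-order formula from sets in $\Omega_{\mathcal F,D}$ has format $O(1)$ and degree $\operatorname{poly}(D)$, with bounds depending also on the formula. A union or intersection of $k$ sets in $\Omega_{\mathcal F,D}$ belongs to $\Omega_{\mathcal F+1,kD}$.
4. Any $k$ subsets of $\mathbb R^n$ in $\Omega_{\mathcal F,D}$ admit a compatible cylindrical decomposition into $\operatorname{poly}(D,k)$ cells, each of format $O(1)$ and degree $\operatorname{poly}(D)$. In particular, each of the sets has at most $\operatorname{poly}(D)$ connected components.
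5. If $g:\mathbb R^n\to\mathbb R$ belongs to $\Omega_{\mathcal F,D}$, then each partial derivative of order $k$ has format $O(1)$ and degree $\operatorname{poly}(D,k)$. Its domain is the largest open set on which $g$ is $C^k$, and the complement of this set has dimension less than $n$. □

**Fact B.2** ([11]; [9, Corollary 3.3]; [12, Theorem 1.2]) Consider a chain of length $s$ on $\mathbb R^n$ whose defining polynomials have degree at most 2. The common zero set of any finite family of polynomials of degree at most 4 in the coordinates and the chain has at most $2^{s(s-1)/2}\,9^n(10n)^s$ connected components. □

The last estimate is a classical one going back to Vitushkin; see [19].

**Lemma B.3** Let $Z\subseteq[-R,R]^n$ be closed and null. Suppose that its intersection with each axis-parallel affine subspace, including $\mathbb R^n$, has at most $b$ connected components. For $0<\rho\le R$, the $\rho$-neighborhood of $Z$ in the maximum norm has volume at most $C_n\,bR^{n-1}\rho$.

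*Proof.* Take a grid of mesh $\rho$ with no vertex in $Z$. In each closed grid cube meeting $Z$, choose a face of least dimension that meets $Z$. This face has positive dimension, and its relative boundary misses $Z$. Its relative interior therefore contains a whole component of the intersection of $Z$ with its affine hull.

Each affine hull thus contains at most $b$ chosen faces, and each face belongs to at most $2^n$ cubes. Only $O_n((R/\rho)^{n-1})$ such hulls meet $[-R,R]^n$. Hence $O_n(b(R/\rho)^{n-1})$ cubes meet $Z$. The $\rho$-neighborhood of each has volume $(3\rho)^n$. ■
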